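# The Effect of Singularities in a Learning Machine with a Nonlinear Hidden Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered learning machine is singular where its output weight vanishes. For a linear hidden unit with four or more inputs, Watanabe and Amari found that this singularity lowers the Bayes generalization error below the regular value at every nearby true parameter. We treat a general activation function $\sigma$ with $N$ Gaussian inputs, and show that the dimension alone does not decide the effect. Put $\kappa=E[\sigma''^2]/E[\sigma'^2]$. We prove three results. (1) If $\kappa<8/5$, as for $\tanh$, then for all large $N$ the error is below the regular value at every signal strength. If $2\le\kappa<\infty$, or if $\sigma$ is the ReLU, it exceeds that value at some signal strength for every $N\ge2$. (2) An explicit variational formula decides the other activations for large $N$, apart from one boundary case. (3) If $\kappa<\infty$, the leading asymmetry between the generalization and training errors does not depend on $\sigma$.

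## 1 Introduction

Neural networks, normal mixtures and other machines with hidden variables have parameters at which the Fisher information matrix loses rank. These singularities change the Bayes learning curve. A regular model of dimension $d$ trained on $n$ samples has generalization error close to $d/(2n)$. At a singular true parameter, the coefficient is given instead by a pole of a zeta function [10].

A true parameter may also be close to a singularity without lying on it. Watanabe and Amari [11][12] studied this case for a machine with one hidden unit and a true output weight of order $1/\sqrt n$. For units with a finite orthonormal expansion, they expressed the coefficients of the errors as Gaussian expectations, and they evaluated them for the linear unit. From numerical integration for $2\le N\le6$ and an expansion for strong signals, they concluded that the singularity helps at every true parameter exactly when $N\ge4$.

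Related comparisons have since been made for linear networks [6] and for network priors in the normal location model [4]. A Gaussian field description of learning at the singularity itself is given in [1]. Two other theories bear on nonlinear units. Butler and Levit [2] expanded the prior-averaged risk on a fixed compact manifold. Variational formulas for spiked tensors [3][5], and similar ones for networks [7], give the error up to $o(N)$ when the signal strength is known. Neither theory compares the error with the regular value at all signal strengths. The difference between the two tends to zero for strong signals, so its sign has to be controlled uniformly in $N$.

In this paper we make that comparison for nonlinear units. Theorem 1 extends the limit formula of [11] to infinite expansions. Theorem 2 evaluates it for large $N$. Theorem 3 gives an expansion for strong signals that is uniform in $N$ and contains the expansion of [11] as the linear case. Theorem 4, the main result, determines from the activation function whether singularities help at every signal strength.

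## 2 A Singular Model

Let $\mathbb S$ be the unit sphere of $R^N$, $N\ge2$, with uniform probability $db$. We consider

$$\text{Learner:}\quad y=a\,\sigma(b\cdot x)+\eta,\qquad (a,b)\in R\times\mathbb S,\tag{1}$$

$$\text{True:}\quad y=\frac r{\sqrt n}\,\sigma(e\cdot x)+\eta,\qquad r\ge0,\ e\in\mathbb S,\tag{2}$$

where $x\in R^N$ and $\eta\in R$ are independent and standard normal. The function $\sigma$ is nonconstant and locally Lipschitz, and $\sigma'$ has at most polynomial growth. We normalize $E[\sigma(U)^2]=1$, where $U$ is standard normal. The prior is $\varphi(a)\,da\,db$, where $\varphi$ is bounded, has compact support, and is continuous and positive at $0$.

**Remark.** For the linear unit and the ReLU, a weight $b\in R^N$ with a rotation invariant prior reduces to (1) through $(a,b)\mapsto(a|b|,b/|b|)$. Thus the machine evaluated in [11] is the case $\sigma(t)=t$.

Let $p_0$ be the true conditional density, $D_n$ the training sample, and $p(y|x,D_n)$ the Bayes predictive density. Put $\ell_k=\log\{p_0(y_k|x_k)/p(y_k|x_k,D_n)\}$, where $k=n+1$ denotes a test sample. The generalization and training errors are

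$$G(n)=E[\ell_{n+1}],\qquad T(n)=\frac1n\sum_{k=1}^nE[\ell_k].$$

The machine is singular at $a=0$ and has Fisher information of rank $N$ elsewhere. The regular values of the errors are therefore $N/(2n)$ and $-N/(2n)$.

Regard $\Phi(b)=\sigma(b\cdot x)$ as an element of $L^2$ of the input distribution. The inner product of $\Phi(b)$ and $\Phi(b')$ is $\xi(b\cdot b')$, where $\xi(q)=\sum_{k\ge0}c_kq^k$ and the $c_k$ are the squared Hermite coefficients of $\sigma$. We define

$$A=\xi'(1)=E[\sigma'(U)^2],\qquad \kappa=\frac{\xi''(1)}{\xi'(1)}\in[0,\infty].\tag{3}$$

When $\kappa$ is finite, it equals $E[\sigma''(U)^2]/E[\sigma'(U)^2]$.

Let $X$ be white noise on $L^2$, write $X(b)$ for its value at $\Phi(b)$, and put $Y(b)=X(b)+r\xi(b\cdot e)$. The bracket $\langle\cdot\rangle$ is the average under the probability proportional to $e^{Y(b)^2/2}db$. Independent samples from it are $b_1,b_2,\dots$. We write $b_0=e$, $q_{ij}=b_i\cdot b_j$, $\xi_{ij}=\xi(q_{ij})$ and $Y_i=Y(b_i)$.

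Two standard tools are used repeatedly. First, let $W$ be a centered Gaussian field on a subset of a ball of radius $\rho$ in $R^N$. Suppose that $W$ vanishes at some point and has increments of standard deviation at most $L|b-b'|$. The Sudakov–Fernique inequality and Gaussian concentration give

$$\big\|\sup|W|\big\|_{L^p}\le C_pL\rho\sqrt N .\tag{4}$$

This applies to $X-X(e)$ with $L=\sqrt A$, because $1-\xi(q)\le A(1-q)$.

Second, we use Gaussian integration by parts as in spin glass theory [9]. Let $\Xi$ be a linear functional of $X$ and let $F$ be a polynomial in $Y_1,\dots,Y_l$, both possibly depending on $b_1,\dots,b_l$. With $C_k=\mathrm{Cov}(\Xi,X(b_k))$,

$$E\langle\Xi F\rangle=E\Big\langle\sum_{k\le l}C_k\Big(\frac{\partial F}{\partial Y_k}+Y_kF\Big)-l\,C_{l+1}Y_{l+1}F\Big\rangle.\tag{5}$$

**Theorem 1** *For fixed $N$ and $r$, as $n\to\infty$,*

$$G(n)=\frac{\lambda_N(r)}{2n}+o\Big(\frac1n\Big),\qquad T(n)=\frac{\mu_N(r)}{2n}+o\Big(\frac1n\Big),$$

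*where*

$$\lambda_N(r)=E\|\langle Y\Phi\rangle-r\Phi(e)\|^2=1+r^2-rE\langle Y_1\xi_{01}\rangle,\tag{6}$$

$$\mu_N(r)=\lambda_N(r)-2E\langle YX\rangle.\tag{7}$$

**Proof of Theorem 1.** We follow the rescaling of [11] and add remainder estimates. Put

$$X_n(b)=\frac1{\sqrt n}\sum_i\eta_i\sigma(b\cdot x_i),\qquad K_n(b,b')=\frac1n\sum_i\sigma(b\cdot x_i)\sigma(b'\cdot x_i),$$

and let $\tilde K_n$ be $K_n$ with weights $\eta_i^2$. By Rosenthal's inequality and Kolmogorov's criterion, $X_n$ converges in law to $X$ in $C(\mathbb S)$. Moreover, the sup norms of $X_n$, $\sqrt n(K_n-\xi)$ and $\sqrt n(\tilde K_n-\xi)$ are bounded in every $L^p$.

With $\alpha=\sqrt n\,a$ and $\hat Y=X_n+rK_n(\cdot,e)$, the posterior is proportional to

$$\varphi(\alpha/\sqrt n)\exp\{\alpha\hat Y(b)-\alpha^2K_n(b,b)/2\}.$$

Denote its average by $[\cdot]$. Consider the event on which $\|K_n-\xi\|_\infty\le1/2$, $\|\hat Y\|_\infty\le n^{0.01}$, and $|\eta_k|+\sup_b|\sigma(b\cdot x_k)|\le n^{0.01}$ for all $k\le n+1$. Its complement has probability $O(n^{-p})$ for every $p$. On this event, bounding the normalizer below by the integral over $|\alpha|\le1$ gives

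$$[1_{|\alpha|>t}]\le Ce^{-t^2/16}\quad\text{for }t\ge8(1+\|\hat Y\|_\infty).$$

Since always $|\alpha|\le C\sqrt n$, the posterior moments of $\alpha$ are bounded in every $L^p$.

Put $d_k=\alpha\sigma(b\cdot x_k)-r\sigma(e\cdot x_k)$. Then $\ell_k=-\log[\exp(\eta_kd_k/\sqrt n-d_k^2/2n)]$. On the event above, the exponent is $O(n^{-0.47})$ in every posterior moment, and its exponential has bounded posterior moments. Taylor's formula gives

$$\ell_k=-\frac{\eta_k[d_k]}{\sqrt n}+\frac{(1-\eta_k^2)[d_k^2]+\eta_k^2[d_k]^2}{2n}+O(n^{-1.4}).\tag{8}$$

Off the event, all terms are bounded by a polynomial in $|\eta_k|$ and $|x_k|$. Hence (8) holds in $L^1$.

Take $k=n+1$ in (8). Then sum (8) over $k\le n$ and replace $K_n$ and $\tilde K_n$ by $\xi$. This gives

$$2nG(n)=E\|[\alpha\Phi]-r\Phi(e)\|^2+o(1),\qquad 2nT(n)=2nG(n)-2E[\alpha X_n]+o(1).$$

The limiting posterior is proportional to $e^{\alpha Y-\alpha^2/2}$, under which $\alpha$ has conditional mean $Y(b)$. Continuous mapping and uniform integrability give (7) and the first form of (6).

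Finally, (5) gives $E\langle XY\rangle=1+E\langle Y^2\rangle-E\langle Y_1Y_2\xi_{12}\rangle$. That is, $E\|\langle Y\Phi\rangle\|^2=1+rE\langle Y_1\xi_{01}\rangle$, which gives the second form. (**End of Proof**: Theorem 1).

## 3 The Learning Coefficients

We first let $N$ grow with $r^2$ proportional to $N$. For $s\ge0$ define

$$f(s)=\frac12\max_{0\le q<1}\{s\xi(q)+q+\log(1-q)\},\qquad M(s)=s\{1-\xi(Q(s))\},\tag{9}$$

where $Q(s)$ is the smallest maximizer. The function $f$ is convex, and its left and right derivatives are the values of $\xi/2$ at the smallest and largest maximizers. Hence $M$ is left continuous, and the maximizer is unique for all but countably many $s$.

**Theorem 2** *If $N\to\infty$ and $r_N^2/N\to s<\infty$, then $\limsup\lambda_N(r_N)/N\le M(s)$. If the maximizer in (9) is unique, then $\lambda_N(r_N)/N\to M(s)$.*

Steps 2 and 3 below adapt the convexity method of Chen, Mourrat and Xia [3] and a continuous-time argument like that of Reeves [8]. We include them because our $\xi$ is an infinite series.

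**Proof of Theorem 2.** *Step 1: the unknown output weight.* Put $F_N(r)=E\log\int e^{Y^2/2}db$. This function is even and convex in $r$, and (6) reads $\lambda_N=1+r^2-rF_N'(r)$.

Let $\mathcal Z_a=\int e^{aY-a^2/2}db$, so that $\int\mathcal Z_a\,da=\sqrt{2\pi}\int e^{Y^2/2}db$. By rotation invariance we may take $e$ uniformly distributed. Then $\mathcal Z_a$ is the likelihood ratio of signal strength $a$ against pure noise, so $E[\mathcal Z_a/\mathcal Z_r]=1$. Restricting $a$ to $|a-r|\le1$ for the lower bound, and to $|a|\le1+\|Y\|_\infty$ for the upper bound, we get

$$\mathcal Z_r\,e^{-\|Y\|_\infty-r-1}\le\int\mathcal Z_a\,da\le2\{1+(1+\|Y\|_\infty)^2\}\int\frac{\mathcal Z_a\,da}{1+a^2}.$$

Jensen's inequality and (4) yield $F_N(r)=E\log\mathcal Z_r+O(\sqrt N)$ for $r=O(\sqrt N)$.

We show below that $N^{-1}E\log\mathcal Z_{\sqrt{sN}}\to f(s)$. By convexity of $F_N$, the limit points of $r_NF_N'(r_N)/N$ then lie between $2sf'(s-)$ and $2sf'(s+)$. This proves the theorem for $s>0$. For $s=0$ it follows from $0\le\lambda_N\le1+r^2$.

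*Step 2: an equation for the limit.* Take $r=\sqrt{sN}$. Observe also $t\sqrt Ne+B_t$ for $t\le h$, where $B$ is an independent Brownian motion in $R^N$. Let $\mathcal Z(s,h)$ be the likelihood ratio of all observations against pure noise, and put $\Psi_N=N^{-1}E\log\mathcal Z$. In this step, $\langle\cdot\rangle$ is the posterior of $e$ with $s$ known, and $v_h=\langle b\rangle$. The usual Gaussian channel computation [3, Section 2] gives

$$2\partial_s\Psi_N=E\langle\xi_{12}\rangle,\qquad2\partial_h\Psi_N=E|v_h|^2,\qquad2\partial_h^2\Psi_N=NE\|\mathrm{Cov}(b)\|_{HS}^2.\tag{10}$$

It also shows that the Hessian of $\Psi_N$ is $N/2$ times the Gram matrix, under $E\langle\cdot\rangle$, of the centered kernels $(\Phi(b_1)-\langle\Phi\rangle,\Phi(b_2)-\langle\Phi\rangle)$ and $(b_1-v_h)\cdot(b_2-v_h)$. So $\Psi_N$ is convex and uniformly Lipschitz. Let $\Psi$ be any subsequential limit. Laplace's method on the sphere gives

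$$\Psi(0,h)=\max_{|q|<1}\Big\{q\sqrt{h(1+h)}+\tfrac12\log(1-q^2)\Big\}-\frac h2=\frac{h-\log(1+h)}2 .$$

We claim that at every interior point where $\Psi$ is differentiable,

$$2\partial_s\Psi=\xi(q),\qquad\text{where }q=2\partial_h\Psi\in[0,1].\tag{11}$$

By (10) there is $h_N\in[h,h+N^{-1/2}]$ at which $E\|\mathrm{Cov}(b)\|_{HS}^2\le N^{-1/2}$. At $(s,h_N)$ we therefore have $q_{12}-|v_{h_N}|^2\to0$ in probability. By convexity, $\nabla\Psi_N(s,h_N)\to\nabla\Psi(s,h)$.

For $\tau>0$, Itô's formula gives

$$\frac2{N\tau}\log\frac{\mathcal Z(s,h_N+\tau)}{\mathcal Z(s,h_N)}=\frac1\tau\int_{h_N}^{h_N+\tau}|v_t|^2dt+O_{L^2}\big((N\tau)^{-1/2}\big).$$

The variance of the left side tends to zero, because $\mathrm{Var}\log\mathcal Z(s,t)\le(s+t)N$ by the Gaussian Poincaré inequality. Since $v_t$ is a martingale in the unit ball, for $t$ in this interval

$$E\big||v_t|^2-|v_{h_N}|^2\big|\le2\{2\partial_h\Psi_N(s,h_N+\tau)-2\partial_h\Psi_N(s,h_N)\}^{1/2}.$$

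The right side vanishes when $N\to\infty$ and then $\tau\to0$. Hence $|v_{h_N}|^2$, and with it $q_{12}$, tends to $q$ in probability. Now (10) gives (11).

*Step 3: solving the equation.* At a point satisfying (11), convexity gives, for all $h'\ge0$,

$$\Psi(s,h)\le\Psi(0,h')+s\xi(q)/2+(h-h')q/2 .$$

We have $\inf_{h'}\{\Psi(0,h')-h'q/2\}=\{q+\log(1-q)\}/2$. Thus $\Psi(s,h)\le f(s)+h/2$ on a dense set, and $\Psi(s,0)\le f(s)$.

Conversely, fix $q\in[0,1)$. For almost every $h>0$, (11) holds almost everywhere on the line $t\mapsto(t,h+(s-t)\xi'(q))$, $0<t<s$. Since $\xi$ is convex on $[0,1]$, the derivative of $2\Psi$ along this line is at least $\xi(q)-q\xi'(q)$. Therefore

$$2\Psi(s,h)\ge2\Psi(0,h+s\xi'(q))+s\xi(q)-sq\xi'(q)\ge s\xi(q)+q+\log(1-q).$$

Letting $h\to0$ gives $\Psi(s,0)=f(s)$. (**End of Proof**: Theorem 2).

Next we consider strong signals. We say that $\sigma$ has *order* $\nu\in(0,1]$ if

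$$A-\xi'(1-t)=(c+o(1))\,t^\nu\qquad(t\downarrow0),$$

where $c>0$ is required if $\nu<1$. If $\kappa<\infty$, then $\nu=1$ and $c=A\kappa$. Put $m=N-1$ and $\Lambda=E[(\chi_m^2)^{1+\nu}]$.

**Theorem 3** *The following expansions hold as $N/r^2\to0$, uniformly in $N\ge2$. If $\kappa<\infty$, then*

$$\lambda_N(r)=N-\frac{(N-1)\{(2-\kappa)N-5-A-\kappa\}}{2Ar^2}+o\Big(\frac{N^2}{r^2}\Big),\tag{12}$$

$$\lambda_N(r)+\mu_N(r)=\frac{2(N-1)}{r^2}+o\Big(\frac{N^2}{r^2}\Big).\tag{13}$$

*If $\sigma$ has order $\nu<1$, then*

$$\lambda_N(r)=N+\frac{c\,\nu\,\Lambda}{(1+\nu)A^{1+\nu}\,r^{2\nu}}+o\Big(\frac{N^{1+\nu}}{r^{2\nu}}\Big).\tag{14}$$

For the linear unit, $A=1$ and $\kappa=0$, and we recover the coefficients $(N-1)(N-3)$ and $(N-1)^2$ of [11]. The proof uses identities that produce the term $N$ exactly. The remaining terms then need only a first-order approximation of the posterior, which can be made uniform in $N$.

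We prepare that approximation first. Put $\gamma=X(e)$, $R=r+\gamma$ and $\tilde X(b)=X(b)-\gamma\xi(b\cdot e)$. Then $\tilde X$ is independent of $\gamma$, its covariance is $\Gamma_{ij}=\xi_{ij}-\xi_{0i}\xi_{0j}$, and $Y=R\xi(b\cdot e)+\tilde X$. Until Step 3 of the proof below, $R>0$ is fixed and $E$ averages over $\tilde X$. Formula (5) remains valid with $\tilde X$ in place of $X$. Define

$$I_1(R)=E\langle Y_1\xi_{01}\rangle,\qquad I_2(R)=E\langle Y\tilde X\rangle,\qquad u=R^{-2},\qquad\varepsilon=Nu.$$

If $\sigma$ is even or odd, then $Y^2$ and the integrands of $I_1$ and $I_2$ are invariant under $b\mapsto-b$. In that case we restrict $\langle\cdot\rangle$ to the hemisphere $b\cdot e\ge0$. Otherwise $|\xi(q)|<1$ for all $q<1$. In both cases $1-\xi(b\cdot e)^2\ge|b-e|^2/C$ on the domain. Here and below, $C$ depends only on $\sigma$.

Put

$$p_{ij}=AR^2(1-q_{ij}),\qquad z_i=R(Y_i-R).$$

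For independent standard normal vectors $\zeta_0,\dots,\zeta_3$ in $R^m$, put

$$P_{ij}=\tfrac12|\zeta_i-\zeta_j|^2,\qquad Z_i=\tfrac12(|\zeta_0|^2-|\zeta_i|^2).$$

**Lemma 1** *For $\varepsilon\le1$, each moment of $(p,z)/N$ under $E\langle\cdot\rangle$ is bounded uniformly in $N$ and $R$. For every continuous $F$ of polynomial growth,*

$$E\langle F(p/N,z/N)\rangle-EF(P/N,Z/N)\to0$$

*as $\varepsilon\to0$, uniformly in $N$.*

**Proof of Lemma 1.** Let $D=|b-e|/\sqrt\varepsilon$. Apply (4) on the caps $D\le2^j$, $j\ge0$, and sum with weights $2^{-3j/2}$. This gives

$$R|\tilde X(b)|\le LN(1+D)^{3/2}\quad\text{for all }b,$$

where the random variable $L$ has uniformly bounded moments. We have $Y^2-R^2=-R^2(1-\xi^2)+2R\xi\tilde X+\tilde X^2$ and $\varepsilon(1+D)^{3/2}\le6$. Hence

$$Y^2-R^2\le N\{-D^2/C+C(1+L)^2(1+D)^{3/2}\},$$

while $Y^2-R^2\ge-CN(1+L)$ on $D\le1$.

For $t\ge1$, the cap $D\le t$ has at most $(Ct)^N$ times the measure of the cap $D\le1$. Summing over unit shells gives $\langle1_{D>t}\rangle\le e^{-Nt^2/C}$ for $t\ge C(1+L)^4$. So $D$ has bounded moments. The first claim follows from

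$$p_{0i}=AND(b_i)^2/2,\qquad p_{ij}\le2(p_{0i}+p_{0j}),\qquad|z_i|\le p_{0i}+R|\tilde X(b_i)|.$$

For the second claim, it now suffices to compare limits in law along sequences in which $N$ is constant or tends to infinity. Fix a large $t$ and work on $D\le t$. Let $v$ be the projection of $b$ on $e^\perp$, and put $w=R\sqrt A\,v$. Define a standard normal vector $\zeta_0\in e^\perp$ by letting $-\sqrt A\,\zeta_0\cdot v$ be the white noise evaluated at $\sigma'(e\cdot x)\,v\cdot x$. Then $\tilde X(b)+\sqrt A\,\zeta_0\cdot v$ is the white noise evaluated at

$$\sigma(b\cdot x)-\xi(b\cdot e)\sigma(e\cdot x)-\sigma'(e\cdot x)\,v\cdot x.$$

The derivative in $v$ of this $L^2$-valued function tends to zero in operator norm as $v\to0$, uniformly in $N$. Indeed, by Hölder's inequality its norm is at most $C|v|+C\|\sigma'(b\cdot x)-\sigma'(e\cdot x)\|_{L^4}$. The last norm depends only on $b\cdot e$ and tends to zero.

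By (4), $R\tilde X=-\zeta_0\cdot w+o(N)$ uniformly on $D\le t$, in probability. Consequently

$$z_i=\tfrac12(|\zeta_0|^2-|w_i+\zeta_0|^2)+o(N),\qquad p_{ij}=\tfrac12|w_i-w_j|^2+o(N),\qquad w_0=0.$$

Since $Y^2/2=R^2/2+z+uz^2/2$ and the Jacobian tends to one, the density of $w$ on $D\le t$ is proportional to $\exp\{-|w+\zeta_0|^2/2+o(N)\}$.

If $N$ is constant, let $\varepsilon\to0$ and then $t\to\infty$. The vectors $w_i+\zeta_0$ become standard normal, independent of each other and of $\zeta_0$, as required.

If $N\to\infty$, then $|\zeta_0|^2/N\to1$. Under the Gaussian density, any fixed deviation of the normalized inner products of $\zeta_0$ and the $w_i+\zeta_0$ from their limits has exponentially small probability in $N$. This absorbs the factor $e^{o(N)}$. Letting $t\to\infty$, we get $p_{ij}/N\to1$ for $i\ne j$ and $z_i/N\to0$. The same limits hold for $P_{ij}/N$ and $Z_i/N$. (**End of Proof**: Lemma 1).

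**Proof of Theorem 3.** We write $\approx$ for equality up to $o(N\varepsilon^\nu)$, uniformly in $N$. Put $\theta=cA^{-1-\nu}u^\nu$ and $\bar p_{ij}=E\langle p_{ij}\rangle$.

*Step 1: integration by parts on the sphere.* Define $J_{jk}=\xi'(q_{1k})(q_{jk}-q_{1j}q_{1k})$. For $j=0$ or $2$, let $\partial$ differentiate in $b_1$ along the tangent field $b_j-q_{1j}b_1$, whose divergence is $-mq_{1j}$. Then

$$\partial Y_1=RJ_{j0}+\partial\tilde X(b_1),\qquad\mathrm{Cov}(\partial\tilde X(b_1),\tilde X(b_k))=J_{jk}-J_{j0}\xi_{0k},\qquad J_{j1}=0.$$

The divergence theorem gives $mE\langle q_{1j}\rangle\approx E\langle Y_1\partial Y_1\rangle$. Applying (5) to the right side, we obtain

$$mE\langle q_{01}\rangle\approx E\langle J_{00}H_0-Y_1Y_2J_{02}\rangle,\tag{15}$$

$$mE\langle q_{12}\rangle\approx E\langle J_{20}H_2+Y_1Y_2J_{22}-2Y_1Y_3J_{23}\rangle,\tag{16}$$

where

$$H_0=Y_1(R-Y_1\xi_{01}+Y_2\xi_{02})-\xi_{01},$$

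$$H_2=Y_1(R-Y_1\xi_{01}-Y_2\xi_{02}+2Y_3\xi_{03})-\xi_{01}.$$

To justify these relations, multiply the field by a smooth function of $q_{01}$ that is $0$ below $1/4$ and $1$ above $1/2$. The resulting identities are exact for polynomial $\sigma$. They involve only $Y$, $\xi$ and $\xi'$, so they pass to general $\sigma$ by Hermite truncation: $\xi$ converges in $C^1[-1,1]$, and $\tilde X$ converges uniformly in every $L^p$ by (4). By Lemma 1, the event $q_{01}<1/2$ has probability $O(\varepsilon^k)$ for every $k$, and the integrands are $O(N/\varepsilon)$ in every $L^p$. Removing the cutoff therefore costs $O(N\varepsilon^2)$.

Put $s_{jk}=p_{1j}+p_{1k}-p_{jk}$. By the moment bounds, the following hold in every $L^p$:

$$R^2(1-\xi_{ij})\approx p_{ij}-\frac{\theta p_{ij}^{1+\nu}}{1+\nu},\qquad R^2J_{jk}\approx s_{jk}-\theta p_{1k}^\nu s_{jk}-\frac uAp_{1j}p_{1k},$$

$$uH_0=1+u(z_2+p_{01}-p_{02}-1)+O(\varepsilon^{1+\nu}),$$

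$$uH_2=1+u(2z_3-z_2+p_{01}+p_{02}-2p_{03}-1)+O(\varepsilon^{1+\nu}).$$

Also $Y_i/R=1+uz_i$. In every term carrying a factor $u$ or $\theta$, Lemma 1 lets us replace $(p,z)$ by $(P,Z)$. Each $P_{ij}$ is $\chi^2_m$, and disjoint pairs of indices give independent variables. For distinct $i,j,k$,

$$EP_{ij}^2=m^2+2m,\qquad EP_{ij}P_{ik}=m^2+\frac m2,\qquad\mathrm{Cov}(|\zeta_i|^2,P_{ij})=m .$$

Exchanging $\zeta_1$ and $\zeta_k$ shows that $E[P_{1k}^\nu(P_{1j}+P_{1k}-P_{jk})]=\Lambda$ for $j\ne k$. The terms of (15) and (16) are therefore as follows.

| Term | Its average $E\langle\cdot\rangle$, up to $o(N\varepsilon^\nu)$ |
|---|---|
| $mq_{01}$ and $mq_{12}$ | $m-um^2/A$ |
| $J_{00}H_0$ | $2\bar p_{01}-2\theta\Lambda-u(m^2+2m)/A+2um$ |
| $J_{20}H_2$ | $\bar p_{12}-\theta\Lambda-u(m^2+m/2)/A$ |
| $Y_1Y_2J_{22}$ | $2\bar p_{12}-2\theta\Lambda-u(m^2+2m)/A-2um$ |
| $Y_1Y_2J_{02}$ and $Y_1Y_3J_{23}$ | $\bar p_{12}-\theta\Lambda-u(m^2+m/2)/A-um$ |

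With $\Theta=\theta\Lambda+u(3m/2-m^2)/A$, we conclude that

$$2\bar p_{01}-\bar p_{12}\approx m+\Theta-3um,\qquad\bar p_{12}\approx m+\Theta.\tag{17}$$

*Step 2: the conditional expectations.* Formula (5) gives exactly

$$I_1=RE\langle\xi_{01}^2\rangle+E\langle\xi_{01}(Y_1\Gamma_{11}-Y_2\Gamma_{12})\rangle,\qquad I_2=E\langle(1+Y_1^2)\Gamma_{11}-Y_1Y_2\Gamma_{12}\rangle.$$

With $\delta_{ij}=1-\xi_{ij}$, we have $\Gamma_{11}=2\delta_{01}-\delta_{01}^2$ and $\Gamma_{12}=\delta_{01}+\delta_{02}-\delta_{12}-\delta_{01}\delta_{02}$. Expanding as before,

$$R(R-I_1)\approx2\bar p_{01}-\bar p_{12}-\frac{\theta\Lambda}{1+\nu}+uE[P_{01}^2-2P_{01}P_{02}+P_{01}P_{12}-2Z_1P_{01}+Z_2(P_{01}+P_{02}-P_{12})],$$

$$I_2\approx\bar p_{12}-\frac{\theta\Lambda}{1+\nu}+uE[2P_{01}-P_{01}^2+P_{01}P_{02}+4Z_1P_{01}-(Z_1+Z_2)(P_{01}+P_{02}-P_{12})].$$

The two Gaussian expectations equal $5m/2$ and $-3m/2$. Thus (17) yields

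$$R(R-I_1)\approx m+K(R),\qquad I_2\approx m+K(R)-um,\tag{18}$$

where

$$K(R)=\frac{\nu\theta\Lambda}{1+\nu}+u\Big(\frac{3m/2-m^2}A-\frac m2\Big)=O(N\varepsilon^\nu).$$

*Step 3: averaging over $\gamma$.* We have $\lambda_N=1+rE[R-I_1(R)]$ and $E\langle YX\rangle=E[\gamma I_1(R)+I_2(R)]$. By (4) and $N\le r^2$, the event $|\gamma|>r/2$ contributes an amount exponentially small in $r^2$. Restricted to its complement,

$$E[r/R]=1+r^{-2}+O(r^{-4}),\qquad E[\gamma/R]=-r^{-2}+O(r^{-4}).$$

Hence (18) gives, with $\varepsilon$ now equal to $N/r^2$,

$$\lambda_N\approx N+K(r)+\frac m{r^2},\qquad E\langle YX\rangle\approx N+K(r).$$

If $\nu=1$, then $\theta\Lambda=\kappa m(m+2)/(Ar^2)$, and we obtain (12). Together with (7) we obtain (13). If $\nu<1$, the terms containing $u$ are $O(N\varepsilon)=o(N\varepsilon^\nu)$, and we obtain (14). (**End of Proof**: Theorem 3).

## 4 The Effect of Singularities

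We can now compare $\lambda_N(r)$ with the regular value $N$ over the whole range of $r$.

**Theorem 4**

*(i) Suppose that $\kappa<2$ and $M(s)<1$ for all $s\ge0$. Then there are $N_0$ and $c_*>0$ such that*

$$\lambda_N(r)\le N-\frac{c_*N^2}{N+r^2}\qquad\text{for all }N\ge N_0\text{ and all }r\ge0.$$

*The hypothesis holds whenever $\kappa<8/5$. It also holds whenever $\kappa<2$ and $\xi'$ is log-convex on $(0,1)$.*

*(ii) Suppose that $M(s)>1$ for some $s$. Then*

$$\liminf_{N\to\infty}\ \sup_r\frac{\lambda_N(r)}N\ge\sup_sM(s)>1.$$

*The hypothesis holds whenever $2<\kappa\le\infty$.*

*(iii) Suppose that $2\le\kappa<\infty$, or that $\sigma$ has order $\nu<1$. Then for every $N\ge2$ we have $\lambda_N(r)>N$ for all sufficiently large $r$. If $\kappa<2$, the same conclusion holds for $2\le N<(5+A+\kappa)/(2-\kappa)$.*

**Proof of Theorem 4.** Part (iii) follows from the signs in (12) and (14). The inequality in (ii) follows from Theorem 2, because $M$ is left continuous and the points with a unique maximizer are dense.

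For the inequality in (i), the uniformity in (12) provides $N_1$ and $s_1$ such that

$$\lambda_N(r)\le N-\frac{(2-\kappa)N^2}{8Ar^2}\qquad(N\ge N_1,\ r^2\ge s_1N).$$

Theorem 2 and compactness of $[0,s_1]$ give $\limsup_N\sup_{r^2\le s_1N}\lambda_N(r)/N<1$. These two bounds prove the inequality.

It remains to verify the sufficient conditions. Define

$$\Delta(q)=\frac{(1-q)\xi'(q)}q-\{1-\xi(q)\}.$$

Then $\Delta(1)=0$ and

$$\Delta'(q)=\frac{1-q}{q^2}\{q\xi''(q)-(1+q)\xi'(q)\}.\tag{19}$$

If $Q=Q(s)>0$, stationarity gives $s=Q/\{(1-Q)\xi'(Q)\}$. Therefore $1-M(s)$ has the sign of $\Delta(Q)$.

If $Q(s)=0$ with $s>0$, then $\xi'(0)=0$ and $s\xi''(0)\le1$. In this case $M(s)=s(1-c_0)$ and $\Delta(0+)=\xi''(0)-(1-c_0)$. Consequently, $M<1$ everywhere provided that $\Delta>0$ on $(0,1)$ and $\Delta(0+)>0$.

If $\kappa>2$, then (19) shows that $\Delta<0$ near $1$. Since $Q(s)\to1$ as $s\to\infty$, we get $M(s)>1$ for large $s$.

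If $\kappa<2$ and $\xi'$ is log-convex, then $q\xi''\le\kappa q\xi'<(1+q)\xi'$. So $\Delta$ decreases strictly to zero, as required.

Finally let $\kappa<8/5$. Expanding term by term,

$$\Delta(q)=\frac{(1-q)^2}q\sum_{k\ge1}c_k\pi_k(q),\qquad\pi_k(q)=q^{k-1}-\sum_{i=1}^{k-2}iq^i .$$

Put $\omega=\min(5q/6,\,5/8)$, so that $\omega\ge5q/8$. We claim that $\pi_k\ge\omega k(13/5-k)$ for all $k\ge1$. For $k\le3$ this follows from $\pi_1=1$, $\pi_2=q$ and $\pi_3=-q(1-q)$. For $k\ge4$,

$$-\pi_k\le\frac q2(k-1)(k-2)\le\frac{5q}8\,k\Big(k-\frac{13}5\Big),$$

because $k^2-k-8\ge0$. Since $\sum_k c_kk(13/5-k)=A(8/5-\kappa)$, we obtain

$$\Delta(q)\ge\tfrac58A(8/5-\kappa)(1-q)^2 .$$

This is positive on $(0,1)$ and at $0+$. (**End of Proof**: Theorem 4).

Let us apply the theorem to particular units. Multiplying $\sigma$ by a constant does not change $\kappa$.

**Sigmoidal and other smooth units.** For $\tanh(gt)$, $\kappa$ is $4g^2$ times the mean of $\tanh^2(gt)$ under the weight $\mathrm{sech}^4(gt)e^{-t^2/2}$. Dropping the Gaussian factor raises this mean to $1/5$, so $\kappa\le4g^2/5$. Part (i) therefore covers $\tanh(gt)$ for $0<g<\sqrt2$, and also the logistic function. It covers the softplus as well, since there $|\sigma''|\le\sigma'$.

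**The error function.** For $\mathrm{erf}(gt)$, put $\rho=2g^2/(1+2g^2)$. Then $\xi(q)=\arcsin(\rho q)/\arcsin\rho$ [13]. Thus $\xi'$ is log-convex and $\kappa=\rho^2/(1-\rho^2)$. The singularity helps at every signal strength for all large $N$ *if and only if*

$$g^2<1+\sqrt{3/2}.$$

At or above this gain, it is harmful at some signal strength for every $N\ge2$. Below it, the number of inputs needed diverges as $g$ approaches the critical value. Already for $g=1$ we have $\kappa=4/5$ and $A\ge1$, so (iii) shows that four or five inputs are not enough.

**The ReLU.** Here $\xi'(q)=1-\pi^{-1}\arccos q$, so $A=1$, $\nu=1/2$ and $c=\sqrt2/\pi$. For every fixed $N\ge2$, (14) becomes

$$\lambda_N(r)=N+\frac4{3\pi}\,\frac{\Gamma(N/2+1)}{\Gamma((N-1)/2)}\,\frac1r+o\Big(\frac1r\Big).$$

No number of inputs removes this excess.

**Hermite units.** If $\xi(q)=q^k$, then $Q(s)=0$ and $M(s)=s$ for $s\le\sum_{j=2}^k1/j$. By (ii), the error can exceed the regular value by an arbitrarily large factor.

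## 5 Discussion

We add three remarks.

Firstly, $\kappa$ alone cannot decide every case between $8/5$ and $2$. The error function realizes each such value of $\kappa$ and satisfies (i). On the other hand, $\xi(q)=(q^2+2q^3)/3$ has $\kappa=7/4$, and

$$-q-\log(1-q)-\xi(q)\ge q^2\Big(\frac16-\frac q3+\frac{q^2}4\Big)\ge\frac{\xi(q)}{18}.$$

Hence $M(19/18)=19/18$, and (ii) applies. The best constant that could replace $8/5$ is therefore at most $7/4$.

Secondly, the asymmetry of the two errors changes sign. At $r=0$, Theorem 1 gives $\lambda_N+\mu_N=2(1-E\langle X^2\rangle)$. This is negative, because weighting by $e^{X^2/2}$ strictly raises the mean of $X^2$. For $\kappa<\infty$ and large $r$, (13) shows that the sum is positive, with leading term $2(N-1)/r^2$. The errors themselves depend on $\sigma$ at this order, but their sum does not.

Thirdly, some questions remain open. For large $N$, Theorem 4 leaves undecided only the case in which $\kappa<2$ and $M$ attains the value $1$ without exceeding it. The proof gives no explicit $N_0$; in particular, it does not yield the value $4$ reported for the linear unit. We have also fixed the norm of the hidden weight, which is a restriction for activations that are not homogeneous.

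## 6 Conclusion

For a machine with one nonlinear hidden unit, we have determined when a nearby singularity lowers the Bayes generalization error at every signal strength in high dimension, apart from one boundary case. It does so for the usual sigmoidal units. For steep error functions and for the ReLU, it raises the error at some signal strength in every dimension. The benefit found for linear units thus depends on the activation function as well as on the number of inputs.
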